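# WHEN HELLINGER DISTANCES DECIDE CONSISTENCY IN A ONE-DIMENSIONAL INVERSE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evans and Stark gave a sufficient condition, in terms of Hellinger distances, for consistent estimation in linear inverse problems. We show that no condition on those distances is both necessary and sufficient. This is so even for data $X_i=\theta\kappa_i+\epsilon_i$, with $\theta\in[0,1]$, a known design $1\ge\kappa_1\ge\kappa_2\ge\dots>0$, and i.i.d. errors of known distribution. For $\kappa_i=2^{-i}$ there are two smooth error densities that give exactly the same Hellinger distance between any two models, at every sample size. Under one, the minimax mean squared error tends to zero. Under the other, the whole infinite sequence of data reduces it by no more than a prescribed amount.

In this one-dimensional problem we determine when that can happen. Pairwise singularity of the distributions of the data implies consistent estimability for every error distribution if and only if $n\kappa_n^2=O(\sum_{i>n}\kappa_i^2)$. It does so for every design and every density whose squared Hellinger modulus of continuity has a given order $\omega$ if and only if $\int_0^h\omega(u)\,du/u=O(\omega(h))$.

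## 1. INTRODUCTION

This paper studies how much the Hellinger distances between models can say about consistency in a linear inverse problem. Evans and Stark [5, Theorem 2.12] allow an arbitrary known error distribution, and give a sufficient condition for consistent estimation that involves it only through the Hellinger distances between its translates. Their Examples 2.13–2.16 take the set of models to be a line segment. For the error distributions they compute with, consistent estimation is possible exactly when distinct models give mutually singular distributions for the data, which can be checked with Kakutani's theorem [9]. They also observe that normal errors are the hardest and that rough densities make the problem easier.

One might hope to complete these results with a general Hellinger criterion. That is impossible, even on a line segment. We construct *twin* error densities that give identical distances, although one permits uniformly consistent estimation and the other leaves the data nearly useless. We then find three exact boundaries.

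- Singularity decides consistency for all error distributions precisely when $n\kappa_n^2=O(\sum_{i>n}\kappa_i^2)$ (Theorem 4.1). This covers $\kappa_i=i^{-\alpha}$ and excludes every design that decays faster than all powers.
- It decides consistency for all designs and all densities with a modulus of given order precisely when the modulus satisfies the Bari–Stechkin condition (Theorem 4.4).
- An error density is at least as hard as every rougher one, for all designs, precisely when its Fisher information is finite (Theorem 4.6).

Shepp [14] identified the role of Fisher information in the singularity of translates, and Li [12] studied consistency for regular errors in Hilbert space. The metric-dimension method of Le Cam and Birgé [3, 10] gives sufficient conditions, and could also be used for the positive half of Theorem 4.4. Pairwise singularity is known not to guarantee recovery in abstract families [13], or in nonlinear sets of signals with normal errors (Lev, Peled and Peres [11]).

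The closest work we know is that of Compton and Valiant [4, Theorem 1.7]. For each sample size they delete a random half of the support of a uniform density, and so obtain a location family in which the Hellinger two-point rate is unattainable. Our hard twin borrows their idea of a fine random pattern. Their density changes with the sample size and their conclusion concerns rates. Here the density is fixed, consistency itself fails, and a second density with the same distances behaves in the opposite way. Theorem 5.1 gives a corresponding result on rates in their setting.

Section 2 states the problem and compares the Hellinger distance with a quantity that bounds the risk. Section 3 constructs the twins. Section 4 proves the three characterizations. Section 5 treats repeated measurements, and shows that singularity can fail to give consistency even for nearly normal errors. Appendix A lists the standard facts about distances that are used throughout.

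## 2. SINGULARITY AND CONSISTENCY IN ONE DIMENSION

**2.1. The problem.** A *design* is a sequence $1\ge\kappa_1\ge\kappa_2\ge\dots>0$. We observe

$$X_i=\theta\kappa_i+\epsilon_i,\qquad\theta\in[0,1],\tag{2.1}$$

where the $\epsilon_i$ are independent copies of a variable $\epsilon$ with known distribution $\mu$. This is the problem of [5, Example 2.13], with $\kappa_i$ the value of the $i$th data kernel on the direction of the segment. Write $P_\theta$ for the distribution of the infinite sequence $(X_i)$.

**Notation 2.1.** Let $H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$, and let $\mu_a$ be the distribution of $\epsilon+a$. Put

$$\delta_\mu(a)=H(\mu,\mu_a),\qquad\omega_\mu(h)=\sup_{|a|\le h}\delta_\mu^2(a).$$

The function $\delta_\mu$ is even and subadditive. We call $\omega_\mu$ the *modulus* of $\mu$, and write $I(\mu)\le\infty$ for the Fisher information for location.

Let $\rho_n(\mu)$ be the minimax mean squared error for estimating $\theta$ from $X_1,\dots,X_n$, and let $\rho_\infty(\mu)$ be the same for the whole sequence. Then $\rho_\infty\le\rho_n\le1/4$, and $1/4$ is the minimax risk with no data.

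We identify a distribution with its density, and often omit $\mu$ from the notation. The letters $c$ and $C$ denote positive constants that may change from line to line. The symbol $\asymp$ means equality up to such constants.

We compare four statements.

- **(C1)** $\rho_n\to0$.
- **(C2)** $\theta$ is consistently estimable: some $\hat\theta_n(X_1,\dots,X_n)$ tends to $\theta$ in $P_\theta$-probability for every $\theta$.
- **(C3)** The measures $P_\theta$, $\theta\in[0,1]$, are pairwise singular.
- **(C4)** $\sum_i\delta^2(\kappa_i)=\infty$.

Clearly (C1) implies (C2). Passing to a subsequence that converges almost surely under two given models shows that (C2) implies (C3). By Lemma A.1(ii), statements (C3) and (C4) depend on $\mu$ only through the restriction of $\delta$ to $[-1,1]$.

**2.2. Information in a window.** The following is a finite-range version of Huber's variational definition of Fisher information [7].

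**Definition 2.2.** For $h>0$, let $J(h)$ be the supremum of $\sigma^2$ over those $\sigma\ge0$ for which some bounded Borel function $\psi$ satisfies

$$\mathbb E\psi(\epsilon+a)^2\le1,\qquad\mathbb E\psi(\epsilon+a')-\mathbb E\psi(\epsilon+a)\ge\sigma(a'-a)\tag{2.2}$$

whenever $-h\le a\le a'\le h$. The function $J$ is nonincreasing.

**Proposition 2.3.** *For every design and every $\mu$, $\ \rho_n\le\big(\sum_{i\le n}\kappa_i^2J(\kappa_i)\big)^{-1}$.*

*Proof.* Let $(\psi_i,\sigma_i)$ satisfy (2.2) with $h=\kappa_i$, and suppose that $V=\sum_{i\le n}\kappa_i^2\sigma_i^2>0$. The statistic $T=\sum_{i\le n}\kappa_i\sigma_i\psi_i(X_i)$ has variance at most $V$. Its mean $m(\theta)$ satisfies $m(\theta')-m(\theta)\ge V(\theta'-\theta)$ for $\theta\le\theta'$. Hence $m^{-1}$ extends to a function on $\mathbb R$ with Lipschitz constant $1/V$. Applied to $T$, this function has mean squared error at most $V/V^2$. Now take the supremum over the $\sigma_i$. ∎

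The next theorem places the Hellinger distance between $h\sqrt{J(h)}$ and its integrated version. Its proof uses the score of a smoothed error distribution, as in Gupta et al. [6]. We smooth with a band-limited kernel, which makes that score vary slowly for every $\mu$.

**Theorem 2.4.** *There is an absolute constant $C_1$ such that, for every $\mu$ and every $h>0$,*

$$0<h\sqrt{J(h)/8}\le\delta(h)\le\sqrt{\omega(h)}\le C_1\int_0^h\sqrt{J(u)}\,du.\tag{2.3}$$

*Proof.* If (2.2) holds, the Cauchy–Schwarz inequality gives

$$\sigma h\le\int\psi\,\big(\sqrt{d\mu_h}+\sqrt{d\mu}\big)\big(\sqrt{d\mu_h}-\sqrt{d\mu}\big)\le2\sqrt2\,\delta(h).$$

It remains to prove the two outer inequalities. All constants in this proof are absolute.

Write $\operatorname{sinc}x=(\sin x)/x$, and let $\nu$ be the probability density proportional to $\operatorname{sinc}^4x+\operatorname{sinc}^4(x-\pi/2)$. Then $\nu(x)\asymp(1+|x|)^{-4}$, and the Fourier transform of $\nu$ vanishes outside $[-4,4]$. Let $\xi$ and $\xi'$ have density $\nu$, with $\epsilon,\xi,\xi'$ independent. Let $\mu^r$ be the distribution of $\epsilon+r\xi$. We first show that, for some $c_0\in(0,1]$,

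$$0<I(\mu^r)\le CJ(c_0r),\qquad r>0.\tag{2.4}$$

Let $p$ be the density of $\epsilon/r+\xi$, and put $\|v\|_*^2=\int v^2/p$. As a mixture of translates of $\nu$, the density $p$ satisfies

$$p(x-y)\le C(1+|y|)^4p(x).\tag{2.5}$$

Thus translation by $y$ has operator norm at most $C(1+|y|)^2$ for $\|\cdot\|_*$.

Fix a Schwartz function $S$ whose Fourier transform equals $1$ on $[-4,4]$. Then $p=p*S$, so $p'=p*S'$ and $p''=p'*S'$. By (2.5), $|p'|\le Cp$, and hence $0<\|p'\|_*<\infty$. By Minkowski's inequality, $\|p''\|_*\le C\|p'\|_*$. Integrating translates of $p''$ gives $\|p'(\cdot-y)-p'\|_*\le C|y|\,\|p'\|_*$ for $|y|\le1$. Choose $c_0$ so that this is at most $\frac12\|p'\|_*$ for $|y|\le c_0$.

The function $\psi(x)=-\mathbb E[(p'/p)(x/r+\xi)]$ is bounded. For $|a|\le c_0r$,

$$\frac d{da}\mathbb E\psi(\epsilon+a)=\frac1r\int\frac{p'(x)\,p'(x-a/r)}{p(x)}\,dx\ge\frac{\|p'\|_*^2}{2r}.$$

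For the same $a$, Jensen's inequality and (2.5) give $\mathbb E\psi(\epsilon+a)^2\le C\|p'\|_*^2$. Normalizing $\psi$ shows that $J(c_0r)\ge c\|p'\|_*^2/r^2=cI(\mu^r)$. This proves (2.4), and in particular $J>0$.

For the last inequality of (2.3), suppose that $B=\int_0^h\sqrt J$ is finite. Put $r_j=2^{-j}h/c_0$ and $B_j=r_j\sqrt{I(\mu^{r_j})}$. By (2.4) and the monotonicity of $J$,

$$\sum_{j\ge0}B_j\le C\sum_{j\ge0}2^{-j}h\sqrt{J(2^{-j}h)}\le2CB.$$

The distribution of $\epsilon+r_j\xi+r_{j+1}\xi'$ is a mixture of translates of $\mu^{r_j}$, and also a mixture of translates of $\mu^{r_{j+1}}$. Since $\mathbb E\xi^2<\infty$, Lemma A.1(ii),(iii) and the triangle inequality give

$$H(\mu^{r_j},\mu^{r_{j+1}})\le C(B_j+B_{j+1}).$$

Therefore $\mu^{r_j}$ converges in Hellinger distance. The limit must be the weak limit $\mu$, so $H(\mu,\mu^{r_0})\le CB$. Finally, for $|a|\le h$,

$$\delta(a)\le2H(\mu,\mu^{r_0})+h\sqrt{I(\mu^{r_0})/8}\le CB.\qquad∎$$

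**Corollary 2.5.** *If $\sum_i\kappa_i^2J(\kappa_i)=\infty$, then (C1)–(C4) all hold. In particular, they hold for every $\mu$ when $\sum_i\kappa_i^2=\infty$. If $\sum_i\omega(\kappa_i)<\infty$, then they all fail.*

*Proof.* The first two assertions follow from Proposition 2.3, Theorem 2.4 and $J(\kappa_i)\ge J(1)>0$. If $\sum_i\omega(\kappa_i)<\infty$, then (C4) fails and $\omega(0+)=0$. By dominated convergence, $H^2(P_0,P_t)\le\sum_i\delta^2(t\kappa_i)<1$ for small $t>0$. Thus (C3) fails, and so do (C1) and (C2). ∎

## 3. TWIN ERROR DISTRIBUTIONS

**Definition 3.1.** Two densities $f$ and $g$ are *twins* if they are bounded and infinitely differentiable, and $\delta_f(a)=\delta_g(a)$ for $|a|\le1$. For $\eta\in(0,1)$, a design *$\eta$-separates* them if

$$\rho_n(f)\to0\qquad\text{and}\qquad\rho_\infty(g)\ge\tfrac14-\eta.$$

No shift larger than $1$ occurs in (2.1). Twins therefore give the same Hellinger distance between any two models, for any subset of the data. They also give the same pseudo-metrics $d_n$ of [5, (2.18)] on the set of models. If a design $\eta$-separates them, then (C3) holds for both. The bounds below show that (C2) fails for $g$ in each of our constructions.

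**3.1. Construction.** Fix a nonzero smooth function $b:\mathbb R\to[0,1/2]$ with support in $(0,1)$, and put $w=2b\sqrt{1-b^2}\le1$. In this section $\|\cdot\|$ is the $L_2(\mathbb R)$ norm, and constants depend only on $b$.

Given an integer $q\ge2$, choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[0,q]$, vanishes outside $(-1,q+1)$, and has $|\chi'|\le2$. Let $Z=\|\chi\|^2\in[q,q+2]$. Define

$$u_m(y)=b(y-m+1)\quad(1\le m\le q),\qquad u_0=\chi\Big(1-\sum_{m=1}^qu_m^2\Big)^{1/2},$$

$$v_s=u_0+\sum_{m=1}^qs_mu_m\qquad\big(s\in\{-1,1\}^q\big).$$

These functions are smooth and nonnegative, and

$$\sum_{m=0}^qu_m^2=\chi^2,\qquad v_s(y)^2=\chi(y)^2+\sum_{m=1}^qs_m\,w(y-m+1).\tag{3.1}$$

Averaging over the signs removes the cross terms, so for every $x$,

$$D_q(x):=\frac1{2Z}\sum_{m=0}^q\|u_m(\cdot-x)-u_m\|^2=\frac{2^{-q}}{2Z}\sum_s\|v_s(\cdot-x)-v_s\|^2.\tag{3.2}$$

Now take weights $p_j\ge0$ with sum $1$, widths $h_j>0$, and integers $q_j\ge1+1/h_j$. Use the preceding functions with $q=q_j$ and $Z=Z_j$. Define two distributions of a discrete label and a real variable $y$:

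$$(j,m,y)\ \text{ has density }\ p_j\frac{u_m(y)^2}{Z_j};\qquad(j,s,y)\ \text{ has density }\ p_j2^{-q_j}\frac{v_s(y)^2}{Z_j}.\tag{3.3}$$

Both have total mass $1$, by (3.1). In each case, assign to every label $\lambda$, of the form $(j,m)$ or $(j,s)$, a number $x_\lambda$ so that the intervals

$$x_\lambda+[-h_j-1,\ (q_j+1)h_j+1]$$

are disjoint. Put $\epsilon=x_\lambda+h_jy$. Let $f$ be the density of $\epsilon$ in the first case and $g$ its density in the second. For $|a|\le1$, observing $\epsilon+a$ is equivalent to observing the label together with $y+a/h_j$.

**Lemma 3.2.** *The densities $f$ and $g$ are twins. For $|a|\le1$,*

$$\delta_f^2(a)=\delta_g^2(a)\asymp\Omega(a):=\sum_jp_j\min(1,a^2/h_j^2),$$

*with constants that do not depend on the $p_j$, $h_j$ or $q_j$.*

*Proof.* Each density is a locally finite sum of smooth pieces with disjoint supports. Each piece has height at most $2/(q_jh_j)\le2$. By (3.2), both squared distances equal $\sum_jp_jD_{q_j}(a/h_j)$.

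Since $u_m\ge0$, we have $D_q\le1$. Also $D_q(x)\le x^2\sum_m\|u_m'\|^2/(2Z)\le Cx^2$. Dropping the term $m=0$ gives $D_q(x)\ge\frac14\|b(\cdot-x)-b\|^2\ge c\min(1,x^2)$. ∎

The twins differ in what a datum with $\kappa_i\gg h_j$ says about $\theta$. Under $f$, a label with $m\ge1$ locates $\theta$ to within $h_j/\kappa_i$. Under $g$, the datum favors a random half of the cells of that length, and those cells are scattered over all of $[0,1]$.

**3.2. A lower bound on the risk.** We use the second-moment method [8], in a form close to [11, Theorem 3.1].

**Lemma 3.3.** *For each $\eta\in(0,1)$ there is $\gamma=\gamma(\eta)\in(0,1)$ with the following property. Let $P_\theta=\bigotimes_iP_{i,\theta}$, $\theta\in[0,1]$, be a measurable family of finite or countable products. Let $L_{i,\theta}$ be jointly measurable probability densities with respect to probability measures $Q_i$. Suppose that, for all $n$ and all $\theta\ne\theta'$,*

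$$\sum_iH^2(P_{i,\theta},L_{i,\theta}Q_i)\le\gamma,\qquad\prod_{i\le n}\int L_{i,\theta}L_{i,\theta'}\,dQ_i\le\Big(\frac e{|\theta-\theta'|}\Big)^{\gamma}.\tag{3.4}$$

*Then $\theta$ is not consistently estimable, and every estimator satisfies*

$$\sup_\theta\mathbb E_\theta(\hat\theta-\theta)^2\ge\tfrac14-\eta,\qquad\sup_\theta P_\theta\{|\hat\theta-\theta|\ge\tfrac12-\eta\}\ge\tfrac12-\eta.\tag{3.5}$$

*Proof.* Put $\ell=\eta/3$ and $Q=\bigotimes_iQ_i$. Let $U$ be $[0,\ell]$ or $[1-\ell,1]$. Average $\bigotimes_{i\le n}L_{i,\theta}Q_i$ over $\theta$ uniform on $U$. The $\chi^2$ divergence of this mixture from $\bigotimes_{i\le n}Q_i$ is at most

$$\frac1{\ell^2}\int_U\int_U\Big(\frac e{|\theta-\theta'|}\Big)^\gamma d\theta\,d\theta'-1=\frac{2(e/\ell)^\gamma}{(1-\gamma)(2-\gamma)}-1.$$

This bound does not depend on $n$, and it tends to $0$ with $\gamma$. Also, $P_\theta$ is within $\sqrt{2\gamma}$ of $\bigotimes_iL_{i,\theta}Q_i$ in total variation. So for small $\gamma$, the average $P_U$ of $P_\theta$ over $U$ is within $\ell$ of $Q$ in total variation.

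We may assume $\hat\theta\in[0,1]$. The squared error is at least $\hat\theta^2-2\ell$ on the first interval, and at least $(1-\hat\theta)^2-2\ell$ on the second. The maximum risk is therefore at least

$$\tfrac12\mathbb E_Q\big[\hat\theta^2+(1-\hat\theta)^2\big]-3\ell\ge\tfrac14-\eta.$$

Next, the $Q$-probabilities of $\{\hat\theta\ge\frac12\}$ and $\{\hat\theta<\frac12\}$ sum to $1$. Hence the average of $P_\theta\{|\hat\theta-\theta|\ge\frac12-\ell\}$ over the two intervals is at least $\frac12-\ell$. This gives the second bound in (3.5). By dominated convergence, it also rules out consistency. ∎

**3.3. Separating the twins.**

**Notation 3.4.** Put $r_{ij}=\kappa_i/h_j$ and, for $1\le R\le\infty$,

$$N(R)=\sum_{i,j:\ r_{ij}\le R}p_j\min(1,r_{ij}^2).$$

By Lemma 3.2, $N(\infty)\asymp\sum_i\delta_g^2(\kappa_i)$. The quantity $N(R)$ keeps only the patterns whose cells, measured in units of $\theta$, have length at least $1/R$.

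**Proposition 3.5.** *For each $\eta\in(0,1)$ there is $\beta=\beta(\eta)\in(0,1)$ such that the conclusions of Lemma 3.3 hold under $g$ for every finite or infinite design satisfying*

$$N(R)\le\beta\log(eR)\qquad(1\le R<\infty)\tag{3.6}$$

*and*

$$\sum_{i,j:\ r_{ij}>1}p_jr_{ij}/q_j\le\beta.\tag{3.7}$$

*Proof.* Regard the $i$th datum as a triple $(j,s,y)$ with density $p_j2^{-q}v_s(y-\theta r)^2/Z$, where $q=q_j$, $Z=Z_j$ and $r=r_{ij}$. Under $Q_i$, draw $j$ with probability $p_j$, and then proceed as follows.

If $r\le1$, draw $(s,y)$ as for $\theta=0$, and set $L_{i,\theta}=1$. Given $j$, the squared Hellinger distance between $P_{i,\theta}$ and $L_{i,\theta}Q_i$ is $D_q(\theta r)\le Cr^2$.

If $r>1$, draw $s$ uniformly and, independently, $y$ uniformly from $[0,q)$. Let $\bar w$ be the $q$-periodic function that agrees with $w$ on $[0,q)$, and set

$$L_{i,\theta}=1+\sum_{m=1}^qs_m\,\bar w(y-\theta r-m+1).$$

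This is nonnegative, and its average over $s$ is $1$. For $r\le y<q$ it equals $v_s(y-\theta r)^2$, by (3.1). Given $j$, the minimum of the two densities being compared therefore has integral at least $(q-r)/(q+2)$. Their squared Hellinger distance is thus at most $(r+2)/(q+2)\le3r/q$.

Summing over $i$ and $j$, the first sum in (3.4) is at most $CN(1)+3\beta\le(C+3)\beta$.

Now let $t=|\theta-\theta'|>0$. Given $j$ with $r>1$, the independence of the signs gives

$$\mathbb E_{Q_i}[L_{i,\theta}L_{i,\theta'}\mid j]=1+\int_0^1w(y)\,\bar w(y+tr)\,dy.$$

The integral lies in $[0,1]$. Since $tr\le1/h_j\le q-1$, it vanishes if $tr\ge1$. Consequently

$$\prod_{i\le n}\int L_{i,\theta}L_{i,\theta'}\,dQ_i\le\prod_{i\le n}\Big(1+\sum_{j:\ 1<r_{ij}\le1/t}p_j\Big)\le e^{N(1/t)}\le(e/t)^\beta.$$

Take $\beta=\gamma(\eta)/(C+3)$. ∎

**Theorem 3.6.** *Suppose that a design, weights and widths satisfy (3.6) with $\beta=\beta(\eta)$. Then the $q_j$ can be chosen so that, under $g$, (C2) fails and $\rho_\infty\ge\frac14-\eta$. If also $N(\infty)=\infty$, then the design $\eta$-separates $f$ and $g$.*

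*Proof.* The terms of (3.7) with a given $j$ are absent if $h_j\ge1$. Otherwise they sum to at most $N(1/h_j)/(h_jq_j)$. So (3.7) holds if the $q_j$ are large enough, and Proposition 3.5 applies.

Suppose that $N(\infty)=\infty$, and fix a finite $R\ge1$. Under $f$, call the $i$th datum *sharp* if its label $(j,m)$ has $m\ge1$ and $r_{ij}>R$. A sharp datum reveals $m$ and $y+\theta r_{ij}$, where $m-1\le y\le m$. It therefore determines $\theta$ to within $1/R$.

The labels are independent, and their distribution does not involve $\theta$. Given $j$, the probability that $m\ge1$ is $q_j\|b\|^2/Z_j\ge\|b\|^2/2$. The probabilities of being sharp thus sum to at least $\frac12\|b\|^2(N(\infty)-N(R))=\infty$. Use the first sharp datum if there is one, and the estimate $1/2$ otherwise. This gives $\limsup_n\rho_n(f)\le R^{-2}$, and $R$ is arbitrary. ∎

## 4. WHEN HELLINGER DISTANCES DECIDE

In the constructions of this section, $\beta=\beta(\eta)$ and $T_k=e^{2k/\beta}$ for $k\ge1$. Then (3.6) follows from

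$$N(R)\le\beta+2\,\#\{k:T_k\le R\}.\tag{4.1}$$

**4.1. Conditions on the design.** Put $\tau_n=\sum_{i>n}\kappa_i^2\le\infty$.

**Theorem 4.1.** *Fix a design.*

*(i) If $n\kappa_n^2=O(\tau_n)$, then (C1)–(C4) are equivalent for every error distribution $\mu$.*

*(ii) Otherwise, for every $\eta\in(0,1)$, the design $\eta$-separates some twins $f$ and $g$. Under $g$, (C3) holds and (C2) fails.*

*Proof.* (i) By Corollary 2.5, we may assume that $\sum_i\kappa_i^2<\infty$, and it suffices to prove

$$\sum_i\omega(\kappa_i)\le C\sum_i\kappa_i^2J(\kappa_i).\tag{4.2}$$

By Theorem 2.4, this reduces to a Hardy inequality for nonincreasing functions. Our hypothesis is the Ariño–Muckenhoupt condition [1] for that inequality. We include a standard argument for it.

Let $n\kappa_n^2\le C_0\tau_n$ for all $n$. Given $r>0$, take $n=\#\{i:\kappa_i\ge r\}$. Then

$$\sum_i\min(\kappa_i,r)^2=nr^2+\tau_n\le(1+C_0)\sum_{\kappa_i<r}\kappa_i^2.$$

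Hence

$$\sum_i\int_0^{\kappa_i}2u\,\Phi(u)\,du\le(1+C_0)\sum_i\kappa_i^2\Phi(\kappa_i)\tag{4.3}$$

whenever $\Phi$ is the indicator of an interval with left endpoint $0$. Integrating over level sets extends (4.3) to every nonincreasing $\Phi\ge0$.

Fix $M<\infty$. Put $G=\min(\sqrt J,M)$ and $\bar G(u)=u^{-1}\int_0^uG$. Both are nonincreasing. For $\Phi=G\bar G$, the left side of (4.3) is $\sum_i\kappa_i^2\bar G(\kappa_i)^2$, which is finite. Applying the Cauchy–Schwarz inequality on the right gives

$$\sum_i\Big(\int_0^{\kappa_i}G\Big)^2\le(1+C_0)^2\sum_i\kappa_i^2J(\kappa_i).$$

Let $M\to\infty$ and use (2.3) to obtain (4.2).

(ii) Now $\sum_i\kappa_i^2<\infty$ and $\liminf_n\tau_n/(n\kappa_n^2)=0$. For $k\ge1$, choose $n_k\ge2^{k+1}$ with

$$\frac{T_k^2\,\tau_{n_k}}{n_k\kappa_{n_k}^2}\le\beta2^{-k-1}.$$

Set $p_k=1/n_k$ and $h_k=\kappa_{n_k}/T_k$. Let $p_0=1-\sum_{k\ge1}p_k$, and take $h_0$ so large that $\sum_i\kappa_i^2/h_0^2\le\beta/2$.

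In $N(\infty)$, the terms with $j=0$ contribute at most $\beta/2$. The terms with $j=k\ge1$ and $i>n_k$ contribute at most $p_k\tau_{n_k}/h_k^2\le\beta2^{-k-1}$. The terms with $j=k$ and $i\le n_k$ have $r_{ij}\ge T_k$, and together contribute exactly $1$. Thus (4.1) holds and $N(\infty)=\infty$. Apply Theorem 3.6. ∎

**Example 4.2.** The design $\kappa_i=i^{-\alpha}$, $\alpha>1/2$, falls under part (i). Each interval $[\kappa_{i+1},\kappa_i]$ has mass $\alpha$ for the measure $h^{-1-1/\alpha}dh$. On that interval, (2.3) gives $c\kappa_i^2J(\kappa_i)\le\delta^2(h)\le\omega(\kappa_i)$. By (4.2), $\theta$ is consistently estimable if and only if

$$\int_0^1\delta^2(h)\,h^{-1-1/\alpha}\,dh=\infty.$$

For an arbitrary error density $f$, this says exactly that $\sqrt f$ lies outside the Sobolev space $W^{1/(2\alpha),2}(\mathbb R)$.

**Example 4.3.** Suppose that $\sum_i\kappa_i^2<\infty$ and $n\kappa_n^2\le C_0\tau_n$. Then $\tau_{n-1}\le(1+C_0/n)\tau_n$, so $\tau_n\ge cn^{-C_0}$. Every design that decays faster than all powers, such as $\kappa_i=2^{-i}$, therefore falls under part (ii).

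**4.2. Conditions on the errors.** The relevant property of the modulus is the Bari–Stechkin condition [2]:

$$\int_0^h\omega(u)\,\frac{du}u\le C\omega(h),\qquad0<h\le1.\tag{4.4}$$

It depends only on the order of $\omega$.

**Theorem 4.4.** *Let $\mu$ be absolutely continuous, with modulus $\omega$.*

*(i) If (4.4) holds, then (C1)–(C4) are equivalent for every design.*

*(ii) Otherwise, for every $\eta\in(0,1)$, there are twins $f$ and $g$ with $\omega_f=\omega_g\asymp\omega$ on $(0,1]$, and a design that $\eta$-separates them. Under $g$, (C3) holds and (C2) fails.*

*Proof.* (i) By (4.4), $\omega(h/\Lambda)\log\Lambda\le C\omega(h)$ for $\Lambda>1$. Fix $\Lambda$ so that $\omega(h/\Lambda)\le\omega(h)/4$ for all $h\le1$. Since $\sqrt{J(u)}\le\sqrt{8\omega(u)}/u$, for each positive integer $L$ we have

$$\int_0^{h\Lambda^{-L}}\sqrt J\le\sqrt8\,(\log\Lambda)\,2^{1-L}\sqrt{\omega(h)}.$$

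Choose $L$ so that the right side is at most $\sqrt{\omega(h)}/(2C_1)$. Then (2.3) gives

$$\sqrt{\omega(h)}\le2C_1\int_{h\Lambda^{-L}}^h\sqrt J\le2C_1h\sqrt{J(h\Lambda^{-L})}.$$

As $\omega$ is nondecreasing, $\omega(u)\le Cu^2J(u)$ for $u\le\Lambda^{-L}$. Since $J(1)>0$, such a bound holds on all of $(0,1]$. Apply Corollary 2.5.

(ii) We first find weights for which $\Omega\asymp\omega$, using a concave majorant as in interpolation theory. Subadditivity of $\delta$ gives $\omega(\sqrt{t'})\le2(1+t'/t)\,\omega(\sqrt t)$. Let $A$ be the least concave majorant on $[0,\infty)$ of $t\mapsto\omega(\min(1,\sqrt t))$. It follows that

$$\omega(\sqrt t)\le A(t)\le4\omega(\sqrt t),\qquad0<t\le1.$$

Moreover $A=\omega(1)$ on $[1,\infty)$, and $A(0+)=0$ because $\mu$ is absolutely continuous.

Interpolate $A$ linearly between the points $4^{-j}$, $j\ge0$, keeping it constant beyond $1$. The result is concave and lies between $A/4$ and $A$. It equals $\omega(1)\sum_jp_j\min(1,4^jt)$, where $\omega(1)4^jp_j\ge0$ is the drop in slope at $4^{-j}$. Taking $t=1$ shows that $\sum_jp_j=1$. With $h_j=2^{-j}$, we have $\Omega\asymp\omega$ on $(0,1]$. By Lemma 3.2, the resulting twins have moduli of the required order.

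The function $\Omega$ also violates (4.4). Hence $\limsup_{h\downarrow0}\Omega(h/\Lambda)/\Omega(h)=1$ for every $\Lambda>1$, since otherwise summing a geometric series would give (4.4). Choose $1\ge a_1>a_2>\dots>0$ with

$$\Omega(a_k)-\Omega\big(a_k/(2T_k)\big)\le\beta2^{-k-2}\,\Omega(a_k).$$

Comparing term by term, the left side is at least

$$\frac34\sum_{j:\ a_k/h_j\le T_k}p_j\min(1,a_k^2/h_j^2).$$

Let the design consist of successive blocks, the $k$th containing $\lceil1/\Omega(a_k)\rceil$ copies of $a_k$. Block $k$ contributes between $1$ and $2$ to $N(\infty)$. At most $\beta2^{-k}$ of this comes from terms with $r_{ij}\le T_k$. Thus (4.1) holds and $N(\infty)=\infty$. Apply Theorem 3.6. ∎

**Example 4.5.** Moduli of order $h^\alpha$, $0<\alpha\le2$, satisfy (4.4). These include the normal, uniform and Pólya-type errors of [5], which explains why singularity and consistency agree there. A modulus of order $1/\log(e/h)$ violates (4.4).

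**4.3. Rougher errors need not be easier.** The comparison with normal errors in [5, Example 2.14] rests on a lower bound for $\delta$. Such a comparison works for all designs only when the reference density has finite Fisher information. Part (i) below is essentially known [5, 14].

**Theorem 4.6.** *(i) If $I(\mu)<\infty$ and (C2) holds under $\mu$ for a given design, then it holds for that design under every error distribution.*

*(ii) Suppose that $I(\mu)=\infty$. Let $\eta\in(0,1)$, and let $\zeta\ge0$ be any function with $\zeta(0+)=0$. There are a design and a bounded smooth density $g$, with $\delta_g(h)\ge\zeta(h)$ for all small $h>0$, such that $\rho_n(\mu)\to0$, whereas under $g$, (C2) fails and $\rho_\infty\ge\frac14-\eta$.*

For absolutely continuous $\mu$, one may take $\zeta=\sqrt{\delta_\mu}$. Then $\delta_g(h)/\delta_\mu(h)\to\infty$ as $h\downarrow0$.

*Proof.* (i) Here $\omega(h)\le h^2I(\mu)/8$. By Corollary 2.5, (C2) forces $\sum_i\kappa_i^2=\infty$, and that suffices for every error distribution.

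(ii) Let $J$ refer to $\mu$. If $J$ were bounded, (2.3) would give $\delta_\mu(h)=O(h)$, and so $I(\mu)<\infty$. Hence $J(h)\to\infty$ as $h\downarrow0$.

Let $p_j=2^{-j}$ for $j\ge1$, let $h_1=1$, and let $c$ be the lower constant in Lemma 3.2. Given $h_k$, choose $a_k<h_k$ so small that $n_k=\lceil1/(a_k^2J(a_k))\rceil$ satisfies $n_ka_k^2\le\beta2^{-k}h_k^2$. Then choose $h_{k+1}<a_k$ so small that

$$n_k\le\beta2^{-k}\log(a_k/h_{k+1}),\qquad\zeta^2\le c\,2^{-k-2}\ \text{ on }(0,h_{k+1}].$$

In particular $h_k\downarrow0$. Let block $k$ of the design contain $n_k$ copies of $a_k$. Then $\sum_i\kappa_i^2J(\kappa_i)=\infty$, so $\rho_n(\mu)\to0$.

In block $k$, the terms of $N(R)$ with $j\le k$ sum to at most $n_ka_k^2/h_k^2\le\beta2^{-k}$. The terms with $j>k$ sum to at most $n_k$, and are absent unless $R\ge a_k/h_{k+1}$. Their sum is therefore at most $\beta2^{-k}\log R$. Thus (3.6) holds, and Theorem 3.6 supplies $g$. Finally, for $h_{k+2}\le h\le h_{k+1}$ we have $\delta_g^2(h)\ge c\,p_{k+2}\ge\zeta(h)^2$. ∎

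## 5. TWO FURTHER EXAMPLES

**5.1. Repeated measurements.** When $\kappa_i\equiv1$, consistent estimation is always possible. The Hellinger distances still do not determine the rate. One twin can allow an arbitrarily fast rate in probability, while the other allows barely more than $n^{-1/2}$ along a subsequence.

**Theorem 5.1.** *Let $\kappa_i\equiv1$, and let $\zeta_n$ and $\zeta_n'$ be positive sequences tending to $0$. There are twins $f$ and $g$ with the following properties.*

*(i) Under $f$, some estimators satisfy $\sup_\theta P_\theta\{|\hat\theta_n-\theta|>\zeta_n\}\to0$.*

*(ii) Under $g$, for infinitely many $n$, every estimator based on $n$ data satisfies $\sup_\theta P_\theta\{|\hat\theta_n-\theta|\ge\zeta_n'/\sqrt n\}\ge1/4$.*

*Proof.* Take $\beta=\beta(1/4)$ and $p_j=2^{-j}$ for $j\ge1$. At each stage we require $h_k\le1$ and $h_k\le\min\{\zeta_n:n<4^{k+1}\}$. Given $h_k$, choose $n_k$, larger than its predecessors, so that $a_k=4\zeta'_{n_k}/\sqrt{n_k}$ satisfies $n_ka_k^2\le\beta h_k^2$. Then choose $h_{k+1}<a_k$ with $n_k\le\beta\log(a_k/h_{k+1})$, and require $q_{k+1}\ge n_k/(\beta h_{k+1})$.

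Consider the finite design made of $n_k$ copies of $a_k$. Splitting the terms into $j\le k$ and $j>k$, as in the preceding proof, gives (3.6). The sum in (3.7) is at most $\sum_{j>k}p_jn_k/(h_jq_j)\le\beta$. After rescaling $\theta$, this finite problem is the location problem with $n_k$ data and parameter in $[0,a_k]$. The second bound in (3.5) gives (ii).

For (i), let $4^k\le n<4^{k+1}$. Under $f$, a datum with label $(k,m)$, $m\ge1$, determines $\theta$ to within $h_k\le\zeta_n$. The probability that none of the $n$ data has such a label is at most $\exp(-2^{k-1}\|b\|^2)$, which tends to $0$. ∎

**5.2. Nearly normal errors.** The twins store their labels far out on the line, so they can have heavy tails. The gap between singularity and consistency does not require this. A normal density with one narrow spike appears in [6] as an obstacle to maximum likelihood. With infinitely many low spikes and a suitable design, every estimator fails. Let $\varphi_h$ be the $N(0,h^2)$ density.

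**Theorem 5.2.** *For every $\eta\in(0,1)$ there are a design and a continuous scale mixture $g$ of centered normal densities, with $|g/\varphi_1-1|\le\eta$, such that (C3) holds, (C2) fails, and $\rho_\infty(g)\ge\frac14-\eta$.*

*Proof.* Let $h_0=1$. We shall choose $\frac12\ge h_1>h_2>\dots$ tending rapidly to $0$. For $k\ge1$, put

$$\eta_k=\eta2^{-k},\qquad p_k=\eta_kh_k,\qquad a_k=h_k^{2/3},\qquad n_k=\lceil1/(\eta_k^2h_k)\rceil.$$

Let $p_0=1-\sum_{k\ge1}p_k\ge1-\eta/2$ and $g=\sum_{k\ge0}p_k\varphi_{h_k}$. Since $p_k\varphi_{h_k}\le\eta_k\varphi_1$ for $k\ge1$, the density $g$ is continuous and $|g/\varphi_1-1|\le\eta$. Block $k$ of the design contains $n_k$ copies of $a_k$.

We have $g\le1$, and each $\varphi_h$ has a positive Fourier transform. Plancherel's theorem therefore gives

$$\delta_g^2(a)\ge\tfrac18\|g(\cdot-a)-g\|^2\ge\tfrac18p_k^2\|\varphi_{h_k}(\cdot-a)-\varphi_{h_k}\|^2=\frac{\eta_k^2h_k}{8\sqrt\pi}\Big(1-e^{-a^2/(4h_k^2)}\Big).$$

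So $\sum_kn_k\delta_g^2(ta_k)=\infty$ for every $t>0$, which proves (C3).

We now check (3.4). Let $g_k$ be the probability density proportional to $\sum_{j<k}p_j\varphi_{h_j}$. Then $g_k\ge\varphi_1/2$, and convexity gives $\delta_{g_k}^2(a)\le a^2/(8h_{k-1}^2)$. For $i$ in block $k$, let $Q_i$ have density $g_k$, and set

$$L_{i,\theta}(x)=1-p_k+p_k\,\varphi_{h_k}(x-\theta a_k)/g_k(x).$$

The density $g$ is within $\sum_{j>k}p_j\le h_{k+1}$ of $(1-p_k)g_k+p_k\varphi_{h_k}$ in total variation. The triangle inequality and convexity give $H^2(P_{i,\theta},L_{i,\theta}Q_i)\le2h_{k+1}+a_k^2/(4h_{k-1}^2)$. The first sum in (3.4) is thus at most

$$\sum_{k\ge1}\Big(2n_kh_{k+1}+\frac{h_k^{1/3}}{2\eta_k^2h_{k-1}^2}\Big).\tag{5.1}$$

Next, we have the identity

$$\varphi_h(x-u)\,\varphi_h(x-u')=\frac{e^{-(u-u')^2/(4h^2)}}{2\sqrt\pi\,h}\ \varphi_{h/\sqrt2}\Big(x-\frac{u+u'}2\Big).$$

The integral of the last factor against $1/\varphi_1$ is bounded for $h\le\frac12$ and $u,u'\in[0,1]$. With $t=|\theta-\theta'|$ and $R_k=h_k^{-1/3}$, it follows that

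$$\int L_{i,\theta}L_{i,\theta'}\,dQ_i\le1+C\eta_k^2h_k\,e^{-t^2R_k^2/4}.$$

Treat the cases $t\ge R_k^{-1/2}$ and $t<R_k^{-1/2}$ separately. The logarithm of the product in (3.4) is then at most

$$2C\sum_ke^{-t^2R_k^2/4}\le\log(e/t)\cdot2C\sum_k\max\Big(e^{-R_k/4},\frac2{\log R_k}\Big).\tag{5.2}$$

Choose each $h_k$ small enough, given its predecessors, that (5.1) and the coefficient of $\log(e/t)$ in (5.2) are both at most $\gamma(\eta)$. Lemma 3.3 completes the proof. ∎

## 6. CONCLUSIONS

Hellinger distances compare models two at a time, and even on a line segment such comparisons need not determine whether the model can be recovered. The sufficient condition of [5] therefore cannot be improved to a characterization in the same terms. On a segment, Kakutani's criterion is exact under the condition on the design in Theorem 4.1, or under the condition on the modulus in Theorem 4.4. Neither condition can be weakened.

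Our positive results are one-dimensional. We have not determined whether twins that behave this differently can have compact support, or can have equal Hellinger distances for shifts of every size.

## APPENDIX A. FACTS ABOUT DISTANCES BETWEEN MEASURES

Write $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$. If $\mu$ has a density $f$ with $\sqrt f\in W^{1,2}(\mathbb R)$, then $I(\mu)=4\|(\sqrt f)'\|^2$. Otherwise $I(\mu)=\infty$.

**Lemma A.1.** *(i) $H^2\le\mathrm{TV}\le\sqrt2H$, and $P\perp Q$ if and only if $H(P,Q)=1$. If $P\ll Q$, then $4\,\mathrm{TV}^2$ is at most the $\chi^2$ divergence $\int(dP/dQ)^2dQ-1$. On a countable product space, $\mathrm{TV}$ is the supremum of its values on finite-dimensional marginals.*

*(ii) $H^2$ is jointly convex under mixing. For finite or countable products,*

$$H^2\Big(\bigotimes_iP_i,\bigotimes_iQ_i\Big)=1-\prod_i\big(1-H^2(P_i,Q_i)\big)\le\sum_iH^2(P_i,Q_i).$$

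*(iii) $\delta_\mu^2(a)\le a^2I(\mu)/8$. Conversely, $\delta_\mu(a)=O(|a|)$ implies $I(\mu)<\infty$.*

For (i) and (ii), see [9, 10]. Part (iii) is the description of $W^{1,2}$ by difference quotients, together with the fact that a measure whose translates are continuous in total variation has a density.
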